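# Symmetric Properties of Linear Programs and Compact Order Intervals

Claude

*Autonomous unpublished manuscript*

Let $\langle\cdot,\cdot\rangle$ be a separating duality between two real linear spaces $\tilde X$ and $X$. Unless a norm is in use, $X$ carries the weak topology. Let $A,A^*:X\to\tilde X$ be linear mappings with $\langle A^*y,x\rangle=\langle Ax,y\rangle$, so that this form is continuous in each variable separately. By a cone we mean a nonvoid closed convex cone, and $\alpha^+$ stands for the set of all $\xi\in\tilde X$ which are nonnegative on the cone $\alpha$.

We fix a cone $P\subseteq X$, a nonvoid family $\mathcal P$ of cones contained in $P$, and $f,g\in\tilde X$. Following Oettli and Yamasaki [7] we attach to each $\alpha\in\mathcal P$ the two problems

$$L(\alpha):=\sup\{\langle f,x\rangle\mid x\in\alpha,\ Ax+g\in\alpha^+\},\tag{1}$$

$$\check L(\alpha):=\sup\{\langle g,y\rangle\mid y\in\alpha,\ A^*y+f\in\alpha^+\},\tag{2}$$

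and write $L(\mathcal P)$, $\check L(\mathcal P)$ for the suprema of these values over $\mathcal P$. Theorem 3 of [7] establishes the symmetric property $L(\mathcal P)=\check L(\mathcal P)$ under three conditions:

(D) Whenever $x\in\alpha\in\mathcal P$, some $\tilde\alpha\in\mathcal P$ with $x\in\tilde\alpha\subseteq\alpha$ has the property that each $\xi\in\tilde\alpha^+$ vanishing at $x$ vanishes on $\tilde\alpha$.

(E) Each consistent problem (1) or (2) and its linear programming dual are solvable, with equal values.

(F) Both suprema over $\mathcal P$ are finite and attained.

Since (2) is not the dual of (1), one may ask whether their symmetry needs the duality theorem (E) at all. We answer this for forms which are nonpositive on $P\times P$, as are those arising from positive kernels in potential theory.

If the order intervals of $P$ are compact and a variant of (D) holds, then the two values agree whenever they are finite, with neither duality nor attainment assumed (Theorem 2). This follows from a sharp estimate for individual feasible points (Theorem 1). For Banach lattices with their closed ideals, the compactness is also necessary (Theorem 3). For general cones in Banach spaces it cannot be replaced by the existence of a bounded base, even for uniformly positive $-A$, $f$, $g$ (Theorem 4).

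For a cone $\alpha$ and $x\in\alpha$ put

$$[0,x]_\alpha:=\alpha\cap(x-\alpha),\qquad F(\alpha,x):=\bigcup_{\lambda>0}\lambda[0,x]_\alpha .$$

Thus $F(\alpha,x)$ is the smallest face of $\alpha$ containing $x$. Its closure is denoted by $\alpha_x$. Our conditions are the following:

(G) For all $\alpha\in\mathcal P$ and $x\in\alpha$, the cone $\alpha_x$ is a union of members of $\mathcal P$.

(H) $\langle Ax,y\rangle\le0$ for all $x,y\in P$.

(K) $[0,x]_P$ is compact for all $x\in P$.

They will be discussed after Theorem 2.

**Lemma 1.** *Let $\alpha$ be a cone and $\sigma\in\alpha$. Assume that $I:=[0,\sigma]_\alpha$ is compact and that $\langle Aw,w\rangle\le0$ for all $w\in I$. Then there are $w\in I$ and $y\in I\cap\alpha_w$ such that*

$$A^*y+f\in(\alpha_w)^+,\qquad \langle f,\sigma-y\rangle+\langle A\sigma,y\rangle\le0 .$$

Proof: Suppose that no such pair exists. Put $q(z):=\langle f,\sigma-z\rangle+\langle A\sigma,z\rangle$. Let $S$ consist of all $(w,t,r)\in I\times[0,1]\times[0,\infty)$ with

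$$\langle A^*z+f,\sigma-w\rangle+r\le t\,q(z)\quad\text{for all } z\in I\cap\alpha_w.\tag{3}$$

Then $(\sigma,0,0)\in S$, and the choice $z=0$ shows that $r$ is bounded on $S$. Write $(w,t,r)\preceq(w',t',r')$ if $w-w'\in\alpha$, $t\le t'$ and $r\le r'$; in this case $\alpha_{w'}\subseteq\alpha_w$. The relation is a partial order, because the subspace $\alpha\cap(-\alpha)$ lies in the compact set $I$ and so equals $\{0\}$.

a) *Every $(w,t,r)\in S$ with $t<1$ precedes some $(w',t',r')\in S$ with $r'>r$.* On the compact convex set $C:=I\cap\alpha_w$ consider the continuous affine functions

$$z\mapsto\theta q(z)-\langle A^*z+f,u\rangle,\qquad \theta\ge0,\quad u\in F(\alpha,w).$$

Their collection is closed under nonnegative linear combinations. By our supposition and the density of $F(\alpha,w)$ in $\alpha_w$, at each point of $C$ one of them is positive. By compactness finitely many of them, say $m$, suffice for this. They map $C$ onto a compact convex subset of $\mathbb R^m$ disjoint from $-\mathbb R^m_+$. Strict separation yields $\theta\ge0$, $u\in F(\alpha,w)$ and $\varepsilon>0$ with

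$$\langle A^*z+f,u\rangle+\varepsilon\le\theta q(z)\quad\text{for all }z\in C.$$

Take $s>0$ so small that $w-su\in\alpha$ and $t+s\theta\le1$. Adding $s$ times the last inequality to (3) gives $(w-su,\ t+s\theta,\ r+s\varepsilon)\in S$.

b) *Every nonvoid chain in $S$ has an upper bound.* Regard the chain as an increasing net $(w_i,t_i,r_i)$. Then $t_i\to t$, $r_i\to r$, and a subnet of $(w_i)$ converges to some $w\in I$. As $\alpha$ is closed, $w_i-w\in\alpha$ for all $i$. Hence a fixed $z\in I\cap\alpha_w$ is admitted in (3) for every member of the chain. Passing to the limit gives $(w,t,r)\in S$.

By a), b) and Zorn's lemma, $S$ has a maximal element $(w,t,r)$ with $r>0$. By a) it has $t=1$. Now (3) with $z=w$ reads $r\le\langle Aw,w\rangle$, a contradiction. q.e.d.

**Theorem 1.** *Assume* (G), (H), (K). *Let $\alpha\in\mathcal P$, let $x$ be feasible for $L(\alpha)$, and let $N>0$. Then there are $\beta\in\mathcal P$ with $\beta\subseteq\alpha$ and a feasible point $y$ for $\check L(\beta)$ such that*

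$$y\in[0,Nx]_\alpha,\qquad \langle g,y\rangle+\frac1N\langle f,y\rangle\ge\langle f,x\rangle.\tag{4}$$

Proof: The set $[0,Nx]_\alpha$ is closed in $[0,Nx]_P$, hence compact. Take $w,y$ from Lemma 1 with $\sigma:=Nx$. By (G) there is $\beta\in\mathcal P$ with $y\in\beta\subseteq\alpha_w$, and $y$ is feasible for $\check L(\beta)$. From $y\in\alpha$ and $Ax+g\in\alpha^+$ we obtain

$$\langle g,y\rangle\ge-\langle Ax,y\rangle\ge\langle f,x\rangle-\frac1N\langle f,y\rangle.\qquad\text{q.e.d.}$$

For $f=g$, inequality (4) says that $y$ achieves at least the fraction $N/(N+1)$ of the value of $x$. This constant is best possible for every $N$. To see this let $\mathcal P$ consist of the four faces of $\mathbb R^2_+$, and put

$$f=g=(1,1),\qquad \langle Au,v\rangle=-\frac{N+1}{N}\,u_1(v_1+v_2),\qquad x=\frac{(N,1)}{N+1}.$$

Then $Ax+g=0$ and $\langle f,x\rangle=1$. Let $y\le Nx$ be feasible for (2). If $y_1>0$, the constraint gives $y_1+y_2\le N/(N+1)$. If $y_1=0$, the same bound follows from $y_2\le Nx_2$.

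**Theorem 2.** *Assume* (G), (H), (K). *If $L(\mathcal P)$ and $\check L(\mathcal P)$ are finite, then they are equal. If $f$ and $g$ vanish at the same points of $P$, then they are equal whether finite or not.*

Proof: The conditions are unchanged when $A,f,g$ are replaced by $A^*,g,f$. So it is enough to show that $\check L(\mathcal P)<L(\mathcal P)$ implies both $L(\mathcal P)=\infty$ and the existence of $u\in P$ with $\langle g,u\rangle=0<\langle f,u\rangle$.

Choose $\alpha\in\mathcal P$, a feasible $x$ for $L(\alpha)$, and a real $c$ with $\check L(\mathcal P)\le c<\langle f,x\rangle$. By (H), $g=(Ax+g)-Ax\in\alpha^+$. For $N=1,2,\dots$ take $y_N$ from Theorem 1. The points $u_N:=y_N/N$ lie in $[0,x]_\alpha$ and satisfy

$$0\le\langle g,u_N\rangle\le c/N,\qquad\langle f,u_N\rangle\ge\langle f,x\rangle-c.$$

A cluster point $u\in[0,x]_\alpha$ therefore has $\langle g,u\rangle=0<\langle f,u\rangle$. For $z\in[0,u]_\alpha$ we get

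$$0\le-\langle Au,z\rangle\le-\langle Ax,z\rangle\le\langle g,z\rangle\le\langle g,u\rangle=0.$$

Thus $Au$ and $g$ vanish on $\alpha_u$. By (G) there is $\beta\in\mathcal P$ with $u\in\beta\subseteq\alpha_u$. All positive multiples of $u$ are feasible for $L(\beta)$, so $L(\mathcal P)=\infty$. q.e.d.

Some proviso on infinite values is needed: the two faces of $\mathbb R_+$ with $A=0$, $f=1$, $g=0$ give the values $\infty$ and $0$.

We add some comments on the conditions. Call $\mathcal P$ *hereditary* if $\alpha_x\in\mathcal P$ whenever $x\in\alpha\in\mathcal P$. Such a family satisfies (G), and it satisfies (D) with $\tilde\alpha=\alpha_x$.

In finite dimensions (G) and (D) are equivalent. There (D) asks that $x$ be relatively interior to $\tilde\alpha$. Such a cone $\tilde\alpha$ lies in every face of $\alpha$ containing $x$, which gives (G). Conversely, under (G) one may take for $\tilde\alpha$ a member of least dimension with $x\in\tilde\alpha\subseteq\alpha$.

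Condition (H) is a weak form of (C.2) in [7]. By the Alaoglu–Bourbaki theorem, (K) follows from the assumption made in the first part of [7], that $P^+$ has an interior point for a topology compatible with the duality. But (K) also holds for the positive cones of $c_0$ and $L^p$, $1\le p<\infty$, and for that of $L^\infty$ paired with $L^1$.

The last pairing gives a result on capacities which needs no topology. Let $\Omega$ be a measurable space and $\Phi:\Omega\times\Omega\to[0,\infty]$ a measurable kernel. For finite positive measures put $\Phi\mu(s):=\int\Phi(s,t)\,d\mu(t)$ and $\check\Phi\nu(t):=\int\Phi(s,t)\,d\nu(s)$.

**Corollary.** *For all measurable $f,g:\Omega\to(0,\infty)$,*

$$\sup\Big\{\int f\,d\mu\ \Big|\ \Phi\mu\le g\ \ \mu\text{-a.e.}\Big\}=\sup\Big\{\int g\,d\nu\ \Big|\ \check\Phi\nu\le f\ \ \nu\text{-a.e.}\Big\}.$$

*Moreover, if $\Phi\mu\le1$ $\mu$-a.e. and $N>0$, then some $\nu\le N\mu$ satisfies $\check\Phi\nu\le1$ $\nu$-a.e. and $\nu(\Omega)\ge\frac N{N+1}\mu(\Omega)$.*

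Proof: Let $\mu$ be admitted on the left. Its restrictions are admitted too, so by monotone convergence we may assume $f,g\in L^1(\mu)$. Then $\Phi\in L^1(\mu\otimes\mu)$. Take $X=L^\infty(\mu)$, $\tilde X=L^1(\mu)$, $Ax=-\Phi(x\mu)$ and $A^*y=-\check\Phi(y\mu)$. Let $P$ be the positive cone, and let $\mathcal P$ consist of the cones of nonnegative functions vanishing outside a given measurable set.

This family is hereditary, (H) and (K) hold, and $x=1$ is feasible. By Theorem 2, $\check L(\mathcal P)\ge\int f\,d\mu$. Each feasible $y$ for (2) gives a measure $\nu=y\mu$ admitted on the right. This proves one inequality, and the other follows on exchanging the data. The last assertion is Theorem 1 with $x=1$. q.e.d.

In this setting the duality theorem may fail on every nonzero member of $\mathcal P$. Let $\mu$ be Lebesgue measure on $[0,1]$ and $f=g=1$. Let $\Phi(s,t)=2$ for $s<t$, and $\Phi(s,t)=1$ otherwise. The constraints near the essential infimum of the set carrying $\alpha$ show that $L(\alpha)=1/2$, whereas the dual value $\inf\{\langle g,y\rangle\mid y\in\alpha,\ A^*y+f\in-\alpha^+\}$ is $1$.

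Next we ask how far (K) is needed. From here on $X$ is a Banach space, $\tilde X$ is its norm dual, and $A$ is bounded.

**Theorem 3.** *Let $X$ be a Banach lattice with positive cone $P$, and let $\mathcal P$ be the family of positive cones of its closed ideals. The following are equivalent:*

(i) *the norm of $X$ is order continuous;*

(ii) *$L(\mathcal P)=\check L(\mathcal P)$ for all $A,f,g$ such that* (H) *holds and both values are finite;*

(iii) *the statement* (ii) *holds for $A=A^*$ of rank one and $f,g\in P^+$.*

Proof: We use [6, Theorem 2.4.2]: condition (i) is equivalent to the weak compactness of all order intervals, and also to the norm convergence to $0$ of every order bounded disjoint sequence in $P$. The family $\mathcal P$ is hereditary, since $\alpha_x$ is the positive cone of the closed ideal generated by $x$. So (i) implies (ii) by Theorem 2, and (ii) implies (iii).

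Let (i) fail. Then there are $e\in P$, $\varepsilon>0$ and disjoint $u_n\in[0,e]_P$ with $\|u_n\|\ge\varepsilon$. Choose $\psi_n\in P^+$ of norm one with $\langle\psi_n,u_n\rangle\ge\varepsilon$. The formula

$$\langle\varphi_n,x\rangle:=\sup_k\,\langle\psi_n,x\wedge ku_n\rangle\qquad(x\in P)$$

is additive in $x$ and defines a functional with $0\le\varphi_n\le\psi_n$. We have $\langle\varphi_n,e\rangle\ge\varepsilon$, and $\langle\varphi_n,u_m\rangle=0$ for $m\ne n$. A weak\* cluster point $\varphi$ of $(\varphi_n)$ is positive, has $\langle\varphi,e\rangle\ge\varepsilon$, and vanishes at every $u_m$. Put

$$g:=\varphi+\sum_n2^{-n}\varphi_n,\qquad f:=g+\varphi,\qquad Ax:=-\langle g,x\rangle g.$$

Every feasible $x$ for (1) has $\langle g,x\rangle\le1$, and $e/\langle g,e\rangle$ is feasible. Hence $1<L(\mathcal P)\le2$.

Now let $y$ be feasible for $\check L(\alpha)$, with $\langle g,y\rangle>0$. Then $\langle\varphi_n,y\rangle>0$ for some $n$, since otherwise $\langle\varphi,y\rangle=0$ as well. For large $k$ the point $z:=y\wedge ku_n\in\alpha$ satisfies $\langle\varphi_n,z\rangle>0=\langle\varphi,z\rangle$. Thus $\langle f,z\rangle=\langle g,z\rangle>0$, and the constraint $\langle A^*y+f,z\rangle\ge0$ becomes $\langle g,y\rangle\le1$. So $0\le\check L(\mathcal P)\le1$, and (iii) fails. q.e.d.

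Theorem 3 gives no counterexample in which $P$ has a bounded base, since a Banach lattice whose positive cone has a bounded base has order continuous norm. To treat this more regular situation we construct a Banach space with a bounded skew form $\omega$. Its unit sphere will contain, through each of its points $v$, a segment on which $\omega(\cdot,v)$ varies by a fixed amount.

Let $E$ be the space of continuous piecewise linear functions on the circle $\mathbb R/\mathbb Z$, taken modulo constants. It carries the skew form

$$\omega(x,y):=\int x\,dy.$$

Write osc for the oscillation and Var for the total variation, with a subscript when they are taken on an arc. For $k\ge1$ put

$$Z_k:=\{z\in E\mid \operatorname{osc}z\le1,\ \operatorname{Var}z\le2k\}.$$

For a finitely supported sequence $\delta$ put

$$h_i:=\sum_{k\ge i}\delta_k,\qquad|\delta|^2:=\sum_ih_i^2=\sum_{k,m}\min(k,m)\,\delta_k\delta_m ,$$

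and define

$$\|y\|:=\inf\Big\{|\delta|\ \Big|\ y=\sum_k\delta_kz_k,\ \delta_k\ge0,\ z_k\in Z_k\Big\}.\tag{5}$$

The sets $Z_k$ are convex and symmetric, and $\operatorname{osc}y\le h_1\le|\delta|$. So (5) is a norm which dominates the oscillation.

From $|\omega(x,y)|\le\frac12\operatorname{osc}x\cdot\operatorname{Var}y$ and skewness we get $|\omega|\le\min(k,m)$ on $Z_k\times Z_m$. The Cauchy–Schwarz inequality then gives

$$|\omega(x,y)|\le\|x\|\,\|y\|.\tag{6}$$

Finally, let $V_k(y)$ be the largest sum of the increments of $y$ over at most $k$ nonoverlapping arcs. This too is a norm on $E$; for its symmetry pass to the complementary arcs. Since $V_k\le\min(k,m)$ on $Z_m$, each representation in (5) satisfies

$$V_k(y)\le\sum_m\min(k,m)\,\delta_m=h_1+\dots+h_k.\tag{7}$$

**Lemma 2.** *Every $y\in E$ satisfies*

$$\|y\|^2\le\sum_k\big(V_k(y)/k\big)^2\le4\|y\|^2.\tag{8}$$

*Moreover there is $p=p(y)\in E$ such that*

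$$\|y\pm p\|\le\|y\|,\qquad\omega(p,y)\ge\tfrac14\|y\|^2,\tag{9}$$

$$V_k(p)\le V_k(y)\ \text{ for all }k,\qquad\operatorname{osc}_Jp\le5\operatorname{osc}_Jy\ \text{ for all arcs }J.\tag{10}$$

Proof: We may assume $y\ne0$.

a) *A special representation.* Divide the circle into $2n$ arcs on which $y_n:=y$ is alternately nondecreasing and nonincreasing. We call them rising and falling arcs.

Suppose that $y_k$ is given together with $2k$ such arcs, the *$k$-arcs*. Let $\delta_k$ be the least oscillation of $y_k$ on one of them. If $\delta_k>0$, define $z_k$ on each $k$-arc as the increasing affine function of $y_k$ with range $[0,1]$. Then $z_k\in Z_k$ and $\operatorname{Var}z_k=2k$. If $\delta_k=0$, the term $\delta_kz_k$ is omitted from all sums, and nothing is asserted about $z_k$.

Put $y_{k-1}:=y_k-\delta_kz_k$. On each $k$-arc this is a nondecreasing affine function of $y_k$, and on at least one it is constant. If $k\ge2$, we merge one such arc with its two neighbours into an arc of the neighbours' type, and so obtain the $(k-1)$-arcs. If $k=1$, both arcs have the same oscillation, so $y_0=0$ in $E$.

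Hence $y_k=\sum_{m\le k}\delta_mz_m$. The construction gives two further facts:

(α) If $m\le k$, then on each $k$-arc $z_m$ is a nondecreasing affine function of $y_k$, and hence of $z_k$.

(β) If $m\ge k$, then $z_m$ equals $0$ at the initial point and $1$ at the terminal point of each rising $k$-arc.

b) *The representation is optimal.* Let $k\le n$. By (α) and (β), the increments of $z_m$ over the rising $k$-arcs add up to $\min(k,m)$. So equality holds in (7). It holds for $k>n$ as well, because $V_k\ge V_n$.

If $\delta'$ belongs to any representation of $y$, then by (7)

$$|\delta|^2=\sum_k\delta_kV_k(y)\le\sum_{k,m}\min(k,m)\,\delta_k\delta'_m\le|\delta|\,|\delta'|.$$

Therefore $\|y\|=|\delta|$. Since $V_k(y)/k$ is the mean of the nonincreasing numbers $h_1,\dots,h_k$, the left half of (8) follows. The right half is Hardy's inequality.

c) *The segment.* Let $\tau(s):=\min(s,1-s)$. Put $p_k:=\tau(z_k)$ on the rising $k$-arcs and $p_k:=-\tau(z_k)$ on the falling ones, and let $p:=\sum\delta_kp_k$. The functions $s\pm\tau(s)$ are nondecreasing from $0$ to $1$ on $[0,1]$, so $z_k\pm p_k\in Z_k$. Also $p_k\in Z_k$. With b) and (7) this proves the first parts of (9) and (10).

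Let $m\le k$. On a $k$-arc we have $z_m=a+\lambda z_k$ with $\lambda\ge0$, and this arc contributes $\lambda/4$ to $\int p_k\,dz_m$. The numbers $\lambda$ add up to $\operatorname{Var}z_m=2m$. Thus $\omega(p_k,z_m)=m/2$.

Let $m>k$, and let $J$ be an $m$-arc with endpoints $b,c$. Put $\epsilon_J=1$ if $J$ is rising and $\epsilon_J=-1$ otherwise. We claim that

$$\int_Jp_k\,dz_m\ge\frac{\epsilon_J}2\big(p_k(b)+p_k(c)\big).$$

On $J$ we have $z_k=a+\lambda z_m$ with $\lambda\ge0$. If $\lambda=0$, then $p_k$ is constant on $J$ and equality holds. If $\lambda>0$, then $J$ has the type of the $k$-arc containing it. The integral is then $\int_0^1\tau(a+\lambda s)\,ds$, and the claim follows from the concavity of $\tau$.

Each endpoint belongs to one rising and one falling $m$-arc, so summation over $J$ gives $\omega(p_k,z_m)\ge0$. Altogether

$$\omega(p,y)\ge\frac12\sum_{m\le k}m\,\delta_m\delta_k\ge\frac14|\delta|^2.$$

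d) *The oscillation.* Let $J$ be any arc and $\eta:=\operatorname{osc}_Jy$. Let $k$ be the number of indices $i$ with $h_i>\eta$. Both $y-y_k$ and $\sum_{m>k}\delta_mp_m$ have oscillation at most $h_{k+1}\le\eta$. This settles the case $k=0$.

If $k\ge1$, then by (β) the increment of $y$ over a $k$-arc has modulus at least $h_k>\eta$. So $J$ contains no $k$-arc, and it splits into at most two arcs on which $y_k$ is monotone. By (α),

$$\sum_{m\le k}\delta_m\operatorname{Var}_Jp_m=\sum_{m\le k}\delta_m\operatorname{Var}_Jz_m=\operatorname{Var}_Jy_k\le2\operatorname{osc}_Jy_k\le4\eta.$$

Hence $\operatorname{osc}_Jp\le5\eta$. q.e.d.

Let $W$ be the completion of $E$. It is separable, since $\|y\|\le\frac12\operatorname{Var}y$ and $E$ is separable for the variation norm. By (6) the form $\omega$ extends to $W$. Let $\Gamma$ be the closure in $W\times W$ of the set of pairs $(y,p(y))$, $y\in E$.

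**Lemma 3.** *If $(v^j,p^j)\in\Gamma$ and $v^j\to v$, then a subsequence of $(p^j)$ converges in norm to some $p$ with $(v,p)\in\Gamma$. Every $v\in W$ occurs in a pair $(v,p)\in\Gamma$, and each such pair satisfies* (9) *with $v$ in place of $y$.*

Proof: For the first assertion we may assume, by approximation, that $v^j\in E$ and $p^j=p(v^j)$. Normalize all functions to vanish at $0$. The $v^j$ converge uniformly, so by (10) the $p^j$ are bounded and equicontinuous. We pass to a uniformly convergent subsequence. Then $V_k(p^i-p^j)\to0$ for each $k$, and

$$V_k(p^i-p^j)\le V_k(v^i)+V_k(v^j).$$

By (8) the sequences $(V_k(v^j)/k)_k$ converge in $\ell^2$, so their tails are uniformly small. Using (8) once more we obtain $\|p^i-p^j\|\to0$. The second assertion follows from the first and the density of $E$, and the third follows by continuity. q.e.d.

**Theorem 4.** *Let $X:=\mathbb R\times W$, $P:=\{(s,u)\mid\|u\|\le s\}$, and let $f=g$ be the functional $(s,u)\mapsto s$. There are a hereditary family $\mathcal P$ containing all closed faces of $P$, and a bounded $A$ with*

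$$\langle Ax,y\rangle\le-\langle f,x\rangle\langle f,y\rangle\quad\text{for all }x,y\in P,\tag{11}$$

*such that*

$$0\le\check L(\mathcal P)\le\tfrac1{11}<\tfrac1{10}\le L(\mathcal P)\le1.$$

*The same inequalities hold for the family of closed faces itself. In particular, in a separable Banach space,* (D), (G), (H) *and a bounded base for $P$ do not imply the symmetric property.*

Proof: a) Call a cone $\alpha\subseteq P$ *flat* if, whenever $(1,v)\in\alpha$ and $\|v\|=1$, there is $p$ with $(v,p)\in\Gamma$ and $(1,v\pm p)\in\alpha$. By Lemma 3, $P$ and all its closed faces are flat. Let $\mathcal P$ consist of $P$ and all flat cones contained in the norm boundary of $P$.

We show that $\mathcal P$ is hereditary. Let $x\in\alpha\in\mathcal P$. If $x$ is interior to $P$, then $\alpha_x=\alpha=P$. Otherwise $F(\alpha,x)$ lies in the boundary of $P$, and so does $\alpha_x$, which by convexity is its norm closure.

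In the latter case each $(1,v)\in\alpha_x$ is a limit of points $(1,v^j)\in F(\alpha,x)$. Since $\alpha$ is flat, there are $(v^j,p^j)\in\Gamma$ with $(1,v^j\pm p^j)\in\alpha$. These two points lie in $F(\alpha,x)$, because their sum does. Lemma 3 now gives $(v,p)\in\Gamma$ with $(1,v\pm p)\in\alpha_x$. So $\alpha_x\in\mathcal P$.

b) The functional $\ell(u):=u(0)-u(1/2)$ extends to $W$ with norm at most $1$. Define

$$\langle A(s,u),(t,v)\rangle:=-10\,st-t\,\ell(u)-8\,\omega(u,v).$$

Then (11) follows from (6). A feasible $x$ for (1) has $\langle Ax+g,x\rangle\ge0$, hence $\langle f,x\rangle\le1$ by (11). The point $x=(1/10,0)$ satisfies $Ax+g=0$. This proves the bounds for $L(\mathcal P)$.

c) The point $y=0$ is feasible for (2). Let $y=t(1,v)$, $t>0$, be feasible for $\check L(\alpha)$. Then

$$t\,\big(10+\ell(u)+8\,\omega(u,v)\big)\le1\quad\text{whenever }(1,u)\in\alpha.\tag{12}$$

If $\|v\|=1$, flatness allows us to take $u=v+p$ with $(v,p)\in\Gamma$. Then $\ell(u)\ge-1$ and $\omega(u,v)=\omega(p,v)\ge1/4$. So (12) gives $t\le1/11$.

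If $\|v\|<1$, then $\alpha=P$. Let $u_\varepsilon$ be the tent function with value $1$ at $0$ and support $[-\varepsilon,\varepsilon]$, where $\varepsilon<1/2$. It lies in $Z_1$, so $\|u_\varepsilon\|\le1$, and $\ell(u_\varepsilon)=1$. As $\varepsilon\to0$ we have $\omega(u_\varepsilon,v)\to0$. This is clear for $v\in E$, and it extends to $W$ by (6). So (12) again gives $t\le1/11$.

Parts b) and c) apply equally to the subfamily of closed faces. q.e.d.

We close with the sources of the ideas used here. The symmetric property goes back to Ohtsuka [8], who treated Radon measures on a compact Hausdorff space; its formulation for families of cones is due to Oettli and Yamasaki [7]. For $f=g=1$ and a lower semicontinuous kernel on a compact space, the constraints in the Corollary are those which define the Wiener capacity; see for instance [10, Section 4]. For the faces of $\mathbb R^n_+$ the property is closely related to the known fact that the transpose of a semimonotone matrix is semimonotone [3]. In Lemma 1 the separation step is the alternative theorem of Fan, Glicksberg and Hoffman [4], and the use of a maximal element follows the pattern of Bishop and Phelps [2].

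Norms like the middle term of (8) come from real interpolation between variation and oscillation, studied by Bergh and Peetre [1] and by Pisier and Xu [9]. The numbers $h_i$ in Lemma 2 are familiar as the ranges in rainflow counting [11]. Skew operators as a source of counterexamples in nonreflexive spaces go back to Gossez [5]. What Theorem 4 needs beyond these ideas is the existence of the segments (9) at every point for the particular norm (5).
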